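# Genetic algorithms with Boltzmann reduction: reaching the spectral threshold for tensor PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the genetic algorithm (GA) with the Boltzmann reduction operator of Lozano, Larrañaga, Graña and Albizuri solves tensor principal component analysis in polynomial time at the spectral threshold. The fitness is a form of fixed degree $d\ge3$ in $l$ signs, whose coefficients are a planted signal of size $\lambda\le1$ plus standard Gaussian noise. We need $\lambda$ to exceed a large constant times $l^{-d/4}$, the order conjectured to be necessary for every efficient algorithm. The GA uses uniform crossover, weak parent selection, a small mutation probability, a large polynomial population and slow cooling. No averaging, warm start or spectral step is added. With probability close to one, and from any initial population, almost all individuals equal a global optimum once the temperature is below an explicit critical value. The reason is that the correlations which survive crossover make the bit frequencies perform a power iteration on a Gram matrix of the fitness coefficients.

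*Keywords:* Genetic algorithms; Simulated annealing; Reduction operator; Convergence speed; Tensor PCA

## 1. Introduction

Hybrids of GAs and simulated annealing (SA) were designed to give GAs a convergence theory. Davis and Príncipe [8], Mahfoud and Goldberg [17] and Cerf [5] studied several ways of introducing a temperature. Lozano et al. [16] placed it in a reduction operator, which samples the next population from the parents and the children with Boltzmann weights. They obtained convergence to the optimum for every schedule decreasing to zero, and asked how fast the convergence is and how it depends on the schedule.

Convergence in the limit does not distinguish an algorithm from blind search. One would like to know whether a population with crossover and a temperature can solve, in polynomial time, a natural problem that is thought to defeat SA. The known rigorous advantages of crossover mostly concern functions built for the purpose, or functions that reward correct bits one at a time [2, 11, 19].

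We consider tensor principal component analysis (tensor PCA), introduced by Richard and Montanari [20], in the Boolean form used in [22]. The task is to maximise

$$F(x)=\sum_{|S|=d}J_S\,x^S,\qquad J_S=\lambda\,(x^*)^S+Z_S,\qquad x\in\Omega=\{-1,1\}^l. \tag{1}$$

Here $d\ge 3$ is fixed, $x^S=\prod_{i\in S}x_i$, the string $x^*$ is hidden, and the $Z_S$ are independent standard Gaussians. This function offers almost no building blocks. All schemata of order less than $d$ have the same mean fitness. A schema of order $d$ containing $x^*$ is above average with probability only $\frac12+O(\lambda)$.

Spectral methods find $x^*$ when $\lambda$ is of order $l^{-d/4}$ [10, 20, 22]. Kothari and Xu [13] reach any constant multiple of this value. No polynomial algorithm is believed to work at a smaller order, and sum-of-squares lower bounds support this belief [9].

Local dynamics do worse. Ben Arous et al. [3] proved, in the spherical model, that Langevin dynamics succeeds from a random start when $\lambda$ is well above $l^{-1/2}$. They conjectured that it fails below this order, and proved that it is trapped there for certain Gibbs initialisations.

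Several authors have added a step to local search in order to close this gap. Biroli et al. [4] proposed averaging the gradient over replicas, with heuristic and numerical evidence. Lovig et al. [15] start a greedy method from a partial trace of the tensor.

The closest result is that of Das and Schramm [7]. They run Glauber dynamics at a high temperature and form a time average or, for even $d$, the top eigenvector of a time-averaged matrix. They round this vector and restart from it at a low temperature. This recovers almost all bits when $\lambda\ge Cl^{-d/4}$, and they expect annealing without the averaging to fail. Their averages estimate the Walsh coefficients of orders one and two. These come from tensor entries with repeated indices, and they vanish in (1).

In this paper we show that the GA of [16] needs no added step. We use uniform crossover, weak parent selection, a polynomial population, an inverse polynomial mutation probability $p_m$ and slow cooling. For $Cl^{-d/4}\le\lambda\le 1$, the population concentrates on the exact optimum by the time the temperature reaches

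$$c_*=\sqrt{g/p_m},$$

where $g$ is explicit and depends only on $l$ and $d$. When $\lambda=o(l^{-1/2})$ the transition is sharp: down to temperature $(1+o(1))c_*$, all bit frequencies stay near one half. Below $c_*$ the cooling may be arbitrarily fast. We know of no earlier proof that a general-purpose optimisation heuristic reaches the order $l^{-d/4}$ by its own dynamics. The exponent of our running time is large, and we prove no lower bound for SA.

The proof uses the Walsh description of crossover [21] and the idea of quasi-linkage equilibrium, due to Kimura [12] and developed in [1, 18]. Under weak selection, the correlations between bits become functions of the bit frequencies. To first order the frequencies then follow a gradient, or multiplicative weights, dynamics [6]. With mutation, that approximation makes the uniform distribution stable for (1) at every temperature.

We compute the next terms and find that this prediction is wrong. The second-order term is, apart from its diagonal, a positive multiple of the matrix used in the unfolding algorithm of [20]. Mutation subtracts a multiple of the identity, and cooling makes the leading eigenvector unstable before the others. The GA thus carries out by itself the scheme of [20], a spectral method followed by local ascent.

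Section 2 describes the algorithm. Section 3 derives the equation of the bit frequencies, and Section 4 states and proves the convergence theorem. Conclusions follow in Section 5. The estimates on the random function are proved in the Appendix.

## 2. GA with reduction operator

A population is a multiset of $n$ elements of $\Omega$. The fitness is $K+F$, where the constant $K$ makes it positive. The population $P_{k+1}$ is obtained from $P_k$ as follows.

1. Draw $n/2$ pairs of parents from $P_k$. The draws are independent, with probabilities proportional to $K+F$.
2. From each pair form two complementary children by uniform crossover.
3. Flip each bit of each child independently with probability $p_m$.
4. Join $P_k$ and the children into an extended population. Draw $n$ of its members independently, with probabilities proportional to $\exp(F(x)/c_k)$. They form $P_{k+1}$.

Step 4 is the operator given by Eq. (1) of [16] and by the Markov model of that paper. An acceptance loop described there truncates the weights at the mean fitness; we do not study that variant.

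The parameters are tied to one number $\varepsilon=l^{-a}$, where $a$ is a large fixed integer:

$$n=2\varepsilon^{-5},\qquad p_m=\varepsilon^2,\qquad K\ge\varepsilon^{-5}. \tag{2}$$

Uniform parent selection ($K=\infty$) is allowed. We write $\mu=p_m$ and $\beta_k=1/c_k$. For $s\ge2$ let

$$r_s=\frac12+2^{-s},\qquad t_s=\frac{r_s}{1-r_s}.$$

The number $r_s$ is the fraction of a correlation among $s$ bits that is passed to the extended population. Put

$$g=(t_{d-1}-t_d)\binom{l-1}{d-1},\qquad c_*=\sqrt{g/p_m}.$$

A deterministic non-increasing schedule $\{c_k\}$ is *admissible* if

- $\beta_0\le\varepsilon^5$;
- $\beta_{k+1}-\beta_k\le\varepsilon^5$ whenever $c_k>c_*$.

An example is $c_k=\varepsilon^{-5}/(k+1)$. None of these choices depends on $\lambda$.

We denote by $k_*$ the first $k$ with $c_k\le c_*$, and we follow the run up to generation $k_{\max}=\lfloor\exp(l^{1/20})\rfloor$.

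Throughout, $l$ is large, and $\|\cdot\|$ is the Euclidean or the operator norm. The symbol $O^*(v)$ denotes a quantity of norm at most $l^{C(d)}v$, where $C(d)$ *does not depend on $a$*. For each of the finitely many exponents $b>0$ that occur, $O^*(\varepsilon^b)$ is therefore smaller than any required power of $1/l$ once $a$ is large.

## 3. Formalisation

In this section $F=\sum_{|S|=d}J_Sx^S$ is any form with $\sum|J_S|\le l^d$. We regard it as a polynomial on $\mathbb R^l$. We consider only generations $k<\min(k_*,k_{\max})$, so that $\beta_k\le\varepsilon$.

Let $p_k(S)$ be the mean of $x^S$ over $P_k$, and let $m_k=(p_k(\{i\}))_{i\le l}$ be the vector of bit means. Let $M$ be the matrix with rows $i\le l$, columns $|T|=d-1$, and entries $M_{i,T}=J_{T\cup\{i\}}$, or $0$ if $i\in T$. Split $MM^{\top}=D+A$ into its diagonal and off-diagonal parts. With $\oplus$ denoting symmetric difference, define

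$$G=(t_{d-1}-t_d)\,D+(1+t_{d-1}+t_d)\,A, \tag{3}$$

$$y_i=\sum_{S\oplus T\oplus U=\{i\}}\Big[\big(t_d+\tfrac12\big)t_{|S\oplus i|}+\tfrac12t_d+\tfrac16\Big]J_SJ_TJ_U. \tag{4}$$

The sum is over ordered triples of $d$-sets. By parity, $y=0$ when $d$ is even.

The sampling noise $\xi_k$ and the notion of a regular run are defined in Section 3.1. A run is regular except with probability $e^{-\Omega(l^2)}$.

**Theorem 1.** *On a regular run, for $k\ge l$, with $m=m_k$ and $\beta=\beta_k$,*

$$\begin{aligned}m_{k+1}={}&m+\beta\big((1-m_i^2)\,\partial_iF(m)\big)_{i\le l}+(\beta^2G-\mu I)m+\beta^3y+\xi_k+\chi_k\\&+O^*\big(\beta^2\|m\|^2+\beta\varepsilon^2\|m\|+\varepsilon^4\big),\end{aligned} \tag{5}$$

*where $\chi_k=O^*(\varepsilon^{7/2})$.*

### 3.1. One generation

For a distribution $p$ with moments $p(S)$, let $q$ be the expected extended population under uniform parent selection. Its moments are

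$$q(S)=\tfrac12p(S)+\tfrac12(1-2\mu)^{|S|}\,2^{-|S|}\sum_{U\subseteq S}p(U)\,p(S\setminus U). \tag{6}$$

After reduction they become $\Psi_S(p)=\mathbb E_q[x^Se^{\beta F}]/\mathbb E_q[e^{\beta F}]$.

Let $\mathcal F_k$ be the history up to $P_k$, and put $\nu=\varepsilon^{5/2}$. Define

$$\xi_k(S)=p_{k+1}(S)-\mathbb E[p_{k+1}(S)\mid\mathcal F_k],\qquad \xi_k=(\xi_k(\{i\}))_{i\le l}.$$

**Lemma 2.** *We have $p_{k+1}(S)=\Psi_S(p_k)+\xi_k(S)+O^*(\varepsilon^5)$. Moreover $\mathbb E[e^{s\xi_k(S)}\mid\mathcal F_k]\le e^{Cs^2\nu^2}$ for all real $s$, with an absolute constant $C$.*

**Proof.** Given the extended population, $p_{k+1}(S)$ is an average of $n$ independent signs with mean $V_1/V_2$. Here $V_1$ and $V_2$ are the averages of $x^Se^{\beta F}$ and $e^{\beta F}$ over that population. All weights $e^{\beta F}$ lie in $[\frac12,2]$.

The children form $n/2$ independent pairs, and changing one pair changes $V_1/V_2$ by $O(1/n)$. Hoeffding's lemma and the method of bounded differences give the second claim.

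Both $V_1$ and $V_2$ have conditional variance $O(1/n)$, so $\mathbb E(V_1/V_2)=\mathbb EV_1/\mathbb EV_2+O(1/n)$. The law of a parent is within $O^*(1/K)$ of the uniform law on $P_k$ in total variation. This gives the first claim. □

By Azuma's argument, any deterministic weights $a_j$ satisfy

$$\Big|\sum_ja_j\xi_j(S)\Big|\le l\nu\Big(\sum_ja_j^2\Big)^{1/2} \tag{7}$$

except with probability $e^{-\Omega(l^2)}$. A run is *regular* if (7) holds for all $|S|\le3d+1$ and for the following weights:

- a single non-zero weight;
- the weights $a_j=(1-\varepsilon^2)^{k-j}$, $j\le k$, for each $k$;
- the block weights of Section 4.3, which depend only on $F$ and the parameters.

There are $O^*(k_{\max})$ such conditions, so a union bound applies.

### 3.2. The correlations follow the bit means

Give $\beta$ weight one and $\mu$ weight two, and expand $\Psi_S=\sum_j\Psi_S^{(j)}$ by weight. For bounded $j$ and $|S|$, the term $\Psi_S^{(j)}$ is a polynomial in $\beta$, $\mu$ and the $p(T)$ with $|T|\le|S|+jd$. It has bounded degree, and its coefficients have absolute sum $O^*(1)$. On probability distributions, truncation after weight $j$ costs $O^*(\varepsilon^{j+1})$. We have $\Psi^{(0)}_{\{i\}}=m_i$ and

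$$\Psi_S^{(0)}(p)=r_{|S|}\,p(S)+2^{-|S|-1}\sum_{\emptyset\ne U\subsetneq S}p(U)p(S\setminus U)\qquad(|S|\ge2), \tag{8}$$

$$\Psi^{(1)}_{\{i\}}(p)=\beta\sum_SJ_S\big(\Psi^{(0)}_{S\oplus i}(p)-m_i\Psi_S^{(0)}(p)\big). \tag{9}$$

We construct formal series $H_S=\sum_jH_S^{(j)}$ in $\beta$ and $\mu$, with coefficients polynomial in $m$. We require $H_\emptyset=1$, $H_{\{i\}}=m_i$, $H_S^{(0)}=m^S$ and

$$\Psi_S(H(m))=H_S(\Phi(m)),\qquad\text{where }\Phi_i(m)=\Psi_{\{i\}}(H(m)). \tag{10}$$

Equation (10) holds at weight zero. At weight $j\ge1$, for $|S|\ge2$, it reads

$$(1-r_{|S|})H_S^{(j)}=2^{-|S|}\sum_{\emptyset\ne U\subsetneq S}m^{S\setminus U}H_U^{(j)}+\text{terms determined by }H^{(0)},\dots,H^{(j-1)}.$$

Since $r_{|S|}\le\frac34$, this defines $H$ by induction on $j$ and then on $|S|$. The same induction shows that, for bounded $j$ and $|S|$, the polynomials $H_S^{(j)}$ and $\Phi_i^{(j)}$ have bounded degree and coefficient sum $O^*(1)$. No convergence of the series is needed.

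Let $h_S$ be $H_S$ truncated after weight two, and put $\omega_k(S)=p_k(S)-h_S(m_k;\beta_k)$.

**Lemma 3.** *On a regular run, for $k\ge l$ and $j=0,1,2$,*

$$\omega_k(S)=O^*(\varepsilon^{j+1}+\nu)\qquad\text{if }|S|\le(3-j)d+1. \tag{11}$$

*If also $\|m_k\|\le\varepsilon$ and $2\le|S|\le d+1$, then*

$$\omega_{k+1}(S)=r_{|S|}\,\omega_k(S)+\xi_k(S)+O^*(\varepsilon^3). \tag{12}$$

**Proof.** We use induction on $j$ and then on $|S|$. For $|S|\le1$ we have $\omega_k(S)=0$. Replacing $\beta_{k+1}$ by $\beta_k$ in $h$ costs $O^*(\varepsilon^5)$. Hence Lemma 2 and (10) give

$$\begin{aligned}\omega_{k+1}(S)={}&\sum_{b=0}^j\big[\Psi_S^{(b)}(p_k)-\Psi_S^{(b)}(h(m_k))\big]+\xi_k(S)\\&+\big[h_S(\Phi^{(\le j)}(m_k))-h_S(m_{k+1})\big]+O^*(\varepsilon^{j+1}).\end{aligned} \tag{13}$$

A term with $b\ge1$ is $O^*(\varepsilon^{j+1})$, by (11) at level $j-b$. The same estimate for singletons gives $m_{k+1}-\Phi^{(\le j)}(m_k)=O^*(\varepsilon^{j+1}+\nu)$, which bounds the last bracket. By (8), the term $b=0$ is $r_{|S|}\omega_k(S)+O(\max_{U\subsetneq S}|\omega_k(U)|)$. Therefore

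$$|\omega_{k+1}(S)|\le\tfrac34|\omega_k(S)|+O^*(\varepsilon^{j+1}+\nu).$$

Each of the boundedly many stages of the induction needs $O(\log(1/\varepsilon))=o(l)$ generations. This proves (11).

If $\|m_k\|\le\varepsilon$, then $p_k(U)$ and $h_U(m_k)$ are $O^*(\varepsilon)$ for $1\le|U|\le d+1$. Take $j=2$ in (13). The term $b=0$ is now $r_{|S|}\omega_k(S)+O^*(\varepsilon\nu)$. The last bracket is $O^*(\varepsilon\nu)$, because $\nabla h_S=O^*(\varepsilon)$ between the two points concerned. This proves (12). □

Define $\chi_{k,i}=\Psi^{(1)}_{\{i\}}(p_k)-\Psi^{(1)}_{\{i\}}(h(m_k))$. Lemmas 2 and 3 give

$$m_{k+1}=\Phi^{(\le3)}(m_k)+\xi_k+\chi_k+O^*(\varepsilon^4),\qquad\chi_k=O^*(\varepsilon\nu). \tag{14}$$

When $\|m_k\|\le\varepsilon$, Eqs. (8) and (9) give more precisely

$$\chi_{k,i}=\beta_k\sum_SJ_S\,r_{|S\oplus i|}\,\omega_k(S\oplus i)+O^*(\varepsilon^4). \tag{15}$$

### 3.3. The first terms of the expansion

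**Proof of Theorem 1.** By (9), $\Phi_i^{(1)}=\beta(1-m_i^2)\partial_iF(m)$. At $\beta=0$ we have $\Phi=(1-\mu)m$. So the other terms of $\Phi^{(\le3)}$ are $\beta^2$, $\beta^3$ and $\beta\mu$ times polynomials in $m$.

Define the *total degree* of a monomial as its weight plus its degree in $m$. Among these other terms, those of total degree at least four fit in the remainder of (5). It remains to find $\Phi$ up to total degree three.

Write $B[S]$ for the coefficient of $x^S$ in a function $B$ on $\Omega$. Identify $p=H(m)$ with the formal density $\sum_SH_Sx^S$, and likewise its image $q$ under (6). Let $p^{[j]}$ and $q^{[j]}$ be their parts of total degree $j$. Put $X=\sum_im_ix_i$ and $|J|^2=\sum_SJ_S^2$.

The series $\Phi-m$ has total degree at least two, and $\nabla H_S$ has total degree at least one when $|S|\ge2$. Up to total degree two, Eq. (10) therefore says that $\Psi_S(p)=p[S]$ for $|S|\ge2$. In degree one this gives

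$$p^{[1]}=X+(1+t_d)\beta F,\qquad q^{[1]}=X+t_d\beta F.$$

Let $B=\beta FX+(t_d+\frac12)\beta^2F^2$. In degree two, for $|T|\ge2$, we obtain

$$p^{[2]}[T]=q^{[2]}[T]+B[T],\qquad q^{[2]}[T]=r_{|T|}\,p^{[2]}[T]+N_T,$$

where $N_T=2^{-|T|-1}\sum_{\emptyset\ne U\subsetneq T}p^{[1]}[U]\,p^{[1]}[T\setminus U]$. Hence

$$q^{[2]}[T]=t_{|T|}B[T]+(1+t_{|T|})N_T.$$

For $|T|=d-1$ we have $N_T=0$, except that $N_T=m^T/4$ when $d=3$. For $|T|=d+1$ we have $N_T=2^{-d-1}(1+t_d)\beta(FX)[T]$. Using $t_2=3$ and the identity $t_{d+1}+2^{-d-1}(1+t_{d+1})(1+t_d)=t_d$, we get

$$q^{[2]}[T]=t_{|T|}\big(t_d+\tfrac12\big)\beta^2F^2[T]+\begin{cases}t_{d-1}\,\beta(FX)[T]+\mathbf 1_{\{d=3\}}\,m^T,&|T|=d-1,\\ t_d\,\beta(FX)[T],&|T|=d+1.\end{cases}$$

Now $\Phi_i=(qe^{\beta F})[\{i\}]/(qe^{\beta F})[\emptyset]$. Its part of total degree two is $B[\{i\}]$, which vanishes since $d\ge3$. Its part of total degree three is

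$$-\mu m_i+\beta\sum_SJ_S\,q^{[2]}[S\oplus i]+\tfrac12\beta^2(F^2X)[\{i\}]+\big(\tfrac12t_d+\tfrac16\big)\beta^3F^3[\{i\}]-\big(t_d+\tfrac12\big)\beta^2|J|^2m_i.$$

The terms in $\beta^3$ add up to $\beta^3y_i$. The terms $m^T$ give $\beta\partial_iF(m)$ when $d=3$, and this is already part of $\Phi^{(1)}$. For the terms in $\beta^2$, direct expansion gives

$$\sum_{S\ni i}J_S(FX)[S\oplus i]=(Dm+Am)_i,\qquad\sum_{S\not\ni i}J_S(FX)[S\oplus i]=(|J|^2m-Dm+Am)_i.$$

The sum of these two expressions is $(F^2X)[\{i\}]$. The coefficient of $\beta^2$ is thus

$$t_{d-1}(D+A)m+t_d(|J|^2I-D+A)m+\tfrac12(|J|^2I+2A)m-\big(t_d+\tfrac12\big)|J|^2m=Gm.$$

Together with (14), this proves (5). □

## 4. Convergence

We return to the random function (1).

**Theorem 4.** *Let $d\ge3$ and $\delta>0$. There are constants $a_0(d)$, $\Lambda(d,\delta)$ and $C_0(d,\delta)$ such that the following holds for every integer $a\ge a_0$ and all large $l$. Let*

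$$\Lambda\,l^{-d/4}\le\lambda\le1,$$

*and run the GA with the parameters (2) and an admissible schedule.*

*With probability at least $1-\delta$ over $F$, the only global maxima are $x^*$ and, for even $d$, $-x^*$. On the same event, from every initial population, the run has the following properties for all $k\le k_{\max}$ with probability at least $1-e^{-l}$.*

*(a) If $k\ge\varepsilon^{-3}$ and $c_k\ge c_*\sqrt{1+C_0\lambda^2l}$, then $\|m_k\|\le\sqrt\varepsilon$.*

*(b) If $c_k\le c_*$, then at least $(1-\sqrt\varepsilon)n$ individuals of $P_k$ are copies of one global maximum.*

For $c_k=\varepsilon^{-5}/(k+1)$, statement (b) applies by generation $\varepsilon^{-4}$, that is, after $O(l^{9a})$ fitness evaluations. If $\lambda=o(l^{-1/2})$, the passage from (a) to (b) takes place at generation $(1+o(1))\varepsilon^{-5}/c_*$.

The population first forgets its initial state (Section 4.1). Its bit means then enter a cone around the optimum and grow inside it (Sections 4.2 and 4.3). Finally they approach the optimum and stay there (Sections 4.4 and 4.5).

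From now on $C$ denotes constants that depend only on $d$ and $\delta$. We choose a small constant $\eta>0$, then $\Lambda$ large, then $a$ large, and let $l\to\infty$. Changing the signs of coordinates commutes with the algorithm and preserves the law of the noise. We may therefore take $x^*$ uniform and independent of the $Z_S$.

Put

$$u=\frac{x^*}{\sqrt l},\qquad \sigma=\lambda l^{d/2}\ge\Lambda l^{d/4},\qquad \sigma'=\frac{\sigma}{(d-1)!},\qquad Z(m)=\sum_SZ_Sm^S.$$

Let $G_0$ and $y_0$ be given by (3) and (4) with $Z_S$ in place of $J_S$. The norm of a homogeneous polynomial is the supremum of its symmetric multilinear form over unit vectors. The next lemma is proved in the Appendix.

**Lemma 5.** *With probability at least $1-\delta/2$ we have $\sum|J_S|\le l^d$ and the following.*

*(i) $F(m)=\sigma\langle u,m\rangle^d/d!+E(m)+Z(m)$, where $E$ is a form of degree $d$ and*

$$\|E\|\le C\sigma/\sqrt l,\qquad\|Z\|\le C\sqrt l,\qquad\max_i|\partial_i(E+Z)(x^*)|=o(\lambda l^{d-1}).$$

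*(ii) There is a deterministic $\Gamma\asymp\sigma^2$ such that*

$$\|G_0-gI\|\le Cl^{d/2},\qquad\|G-G_0-\Gamma uu^\top\|\le C\sigma^2l^{-1/4}.$$

*(iii) For odd $d$, there is a deterministic $Y\asymp\sigma^3$ such that*

$$\|y_0\|\le Cl^{(3d+1)/4},\qquad\|y-y_0-Yu\|=o(\sigma^3).$$

*(iv) $F(x)\le F(x^*)-1$ for every $x\ne x^*$, except for $x=-x^*$ when $d$ is even.*

Both $\Gamma$ and $Y$ are positive. For even $d$ we put $Y=0$. We assume these properties and a regular run. In the proof of (b) we also assume $k_*\le k_{\max}$, since otherwise there is nothing to prove.

The distance to the critical temperature is measured by

$$z_k=\mu/\beta_k^2-g.$$

This sequence is non-increasing and first becomes non-positive at $k_*$. Let $k_0$ be the first $k$ with $\beta_k\ge\varepsilon^{5/4}$, and let $k_2$ be the first $k$ with $z_k<\Gamma/4$. For $k<k_2$,

$$\varepsilon^2\ \ge\ \beta_k^2z_k=\frac{\mu z_k}{z_k+g}\ \ge\ \frac{\varepsilon^2}{O^*(1)}. \tag{16}$$

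We use two radii, $\rho_0=\varepsilon^{5/4}$ and $\rho_1=\varepsilon^{1/(2d)}$. The index $k$ is dropped when no confusion can arise.

### 4.1. High temperatures

We first remove the accumulated noise. Let $\zeta_0=0$ and $\zeta_{k+1}=(1-\varepsilon^2)\zeta_k+\xi_k$. By (7), $\zeta_k=O^*(\varepsilon^{3/2})$. For $\tilde m_k=m_k-\zeta_k$, Theorem 1 gives

$$\begin{aligned}\tilde m_{k+1}={}&\tilde m+\beta\nabla F(\tilde m)+(\beta^2G-\mu I)\tilde m+\beta^3y\\&+O^*\big(\beta\|\tilde m\|^{d+1}+\beta^2\|\tilde m\|^2+\beta\varepsilon^{3/2}\|\tilde m\|+\varepsilon^{7/2}\big).\end{aligned} \tag{17}$$

For $l\le k<k_0$ it follows that

$$\|\tilde m_{k+1}\|\le\big(1-\varepsilon^2+O^*(\beta\|\tilde m\|+\varepsilon^{5/2})\big)\|\tilde m\|+O^*(\varepsilon^{7/2}).$$

While $k\le\varepsilon^{-5/2}$ we have $\beta\le2\varepsilon^{5/2}$, so the factor is at most $1-\varepsilon^2/2$ for any population. At the end of this period $\tilde m=O^*(\varepsilon^{3/2})$. This bound keeps the factor below $1-\varepsilon^2/2$ until $k_0$. Hence

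$$\tilde m_k=O^*(\varepsilon^{3/2})\qquad(\varepsilon^{-5/2}\le k\le k_0). \tag{18}$$

For odd $d$, the noise part $y_0$ of $y$ can be much longer than the signal part $Yu$. We remove its effect by comparing with a trajectory that does not depend on $x^*$. Let $b_{k_0}=0$ and

$$b_{k+1}=b_k+\beta_k\nabla Z(b_k)+(\beta_k^2G_0-\mu I)b_k+\beta_k^3y_0\qquad(k_0\le k<k_2).$$

For even $d$, all $b_k$ are zero. For odd $d$ we claim that

$$\|b_k\|\le C\Lambda^{-3}\beta_k\sigma l^{1/4},\qquad|\langle u,b_k\rangle|\le\beta_k\sigma l^{-1/5}. \tag{19}$$

Let $R=8\|y_0\|/\Gamma\le C\Lambda^{-3}\sigma l^{1/4}$. If $\|b_k\|\le\beta R$, then

$$\|b_{k+1}\|\le\Big(1-\tfrac14\beta^2\Gamma+C\beta^2l^{d/2}+C\beta\sqrt l\,(\beta R)^{d-2}\Big)\beta R+\tfrac18\beta^3\Gamma R.$$

We have $l^{d/2}\le C\Gamma/\Lambda^2$. The last term in the bracket is at most $C\beta^2\Gamma/\Lambda^4$ for $d=3$, and is $O^*(\beta^4)$ for $d\ge5$. So the bracket is at most $1-\beta^2\Gamma/8$, and $\|b_{k+1}\|\le\beta_kR\le\beta_{k+1}R$. This proves the first bound in (19).

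The vectors $b_k$ are independent of $x^*$. By Hoeffding's inequality, $|\langle u,b_k\rangle|\le l^{1/25-1/2}\|b_k\|$ except with probability $2\exp(-l^{2/25}/2)$. A union bound over $k\le k_{\max}$ gives the second bound, outside a set of functions $F$ of probability $o(1)$, which we discard.

Now put

$$e_k=\tilde m_k-b_k,\qquad\alpha_k=\langle u,e_k\rangle,\qquad f_k(s)=\beta_k^2\Gamma s+\beta_k\sigma's^{d-1}+\beta_k^3Y.$$

**Lemma 6.** *If $k_0\le k<k_2$ and $\|e_k\|\le2\rho_1$, then*

$$e_{k+1}=(1-\beta^2z)e+f(\alpha)u+\mathrm{err},\qquad\|\mathrm{err}\|\le\eta f(\|e\|)+O^*(\varepsilon^{7/2}). \tag{20}$$

**Proof.** Subtract the recursion of $b$ from (17). The error is the sum of five terms.

First, $\beta^2(G-gI-\Gamma uu^\top)e$ has norm at most $(C\Lambda^{-2}+o(1))\beta^2\Gamma\|e\|$.

Second, $\beta\nabla(E+Z)(e)$ has norm $o(\beta\sigma\|e\|^{d-1})$.

Third, for odd $d$, there is $\beta^2(G-G_0)b+\beta^3(y-y_0-Yu)$. By Lemma 5 and (19), its norm is at most $(C\Lambda^{-3}+o(1))\beta^3Y$.

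Fourth, for odd $d$, there is $\beta[\nabla F(b+e)-\nabla F(e)-\nabla Z(b)]$. If $d=3$, its norm is at most

$$C\beta\Big[\sigma\langle u,b\rangle^2+\sigma|\langle u,b\rangle|\,\|e\|+\|E\|\|b\|^2+(\|E\|+\|Z\|)\|b\|\|e\|\Big].$$

By (19) and $\|E\|+\|Z\|\le C\sigma l^{-1/4}$, this is at most $(C\Lambda^{-3}+o(1))(\beta^2\Gamma\|e\|+\beta^3Y)$. If $d\ge5$, each monomial contains a factor $b=O^*(\beta)$. The term is then $O^*(\varepsilon^{1/4})\beta\|e\|^{d-1}$ when $\|e\|\ge\beta^{3/4}$, and $O^*(\varepsilon^4)$ otherwise.

Fifth, there is the remainder of (17). Since $\|\tilde m\|\le\|e\|+O^*(\beta)$ and $\beta\ge\varepsilon^{5/4}$, it is

$$O^*(\rho_1^2)\,\beta\|e\|^{d-1}+O^*(\rho_1+\varepsilon^{1/4})\,\beta^2\|e\|+O^*(\varepsilon^{7/2}).$$

Adding the five bounds proves (20). □

**Proof of Theorem 4(a).** Since $\sigma^2/g\asymp\lambda^2l$, the hypothesis on $c_k$ gives $z_j\ge C_1\sigma^2$ for all $j\le k$. The constant $C_1$ is as large as we wish when $C_0$ is large.

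We show by induction from $k_0$ that $\|e_j\|\le\beta_j\sigma$. The first case follows from (18). We have $f(\beta\sigma)\le C\beta^3\sigma^3$, so (16) and (20) give

$$\|e_{j+1}\|\le(1-\beta^2z)\beta\sigma+C\beta^3\sigma^3+O^*(\varepsilon^{7/2})\le\beta\sigma.$$

Hence $m_k=O^*(\varepsilon)$. For $k\le k_0$, use (18) directly. □

### 4.2. An invariant cone

Let $\bar\alpha=\alpha$ for odd $d$ and $\bar\alpha=|\alpha|$ for even $d$. Let $w=e-\alpha u$. Let $k_1$ be the first $k\ge k_0$ with $\bar\alpha_k\ge\rho_1$, or $k_2$ if this comes earlier.

**Lemma 7.** *For $k_0\le k\le k_1$ we have $100\|w_k\|\le\bar\alpha_k+\rho_0$.*

**Proof.** The inequality holds at $k_0$ by (18). Suppose that it holds at $k<k_1$. Then $\bar\alpha\ge-\rho_0$ and $\|e\|\le2\max(|\alpha|,\rho_0)$, so Lemma 6 applies. For even $d$ the function $f$ is odd. In both parities, therefore,

$$\bar\alpha_{k+1}\ge(1-\beta^2z)\bar\alpha+f(\bar\alpha)-\|\mathrm{err}\|,\qquad\|w_{k+1}\|\le(1-\beta^2z)\|w\|+\|\mathrm{err}\|. \tag{21}$$

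By (16), $O^*(\varepsilon^{7/2})=o(\beta^2z\rho_0)$. It is thus enough to show that

$$101\eta f(\|e\|)-f(\bar\alpha)\le\tfrac12\beta^2z\rho_0+O^*(\varepsilon^{7/2}).$$

If $\bar\alpha\ge\rho_0$, then $f(\|e\|)\le2^df(\bar\alpha)$ and the left side is negative. Otherwise $\|e\|\le2\rho_0$, and the terms of degree $d-1$ in $f$ are $O^*(\varepsilon^{7/2})$.

For even $d$, the left side is then at most $202\eta\beta^2\Gamma\rho_0+O^*(\varepsilon^{7/2})$. This suffices because $z\ge\Gamma/4$.

For odd $d$, it is at most $2\beta^2\Gamma\rho_0-\frac12\beta^3Y+O^*(\varepsilon^{7/2})$. The first two terms have a positive sum only if $\beta=O^*(\rho_0)$, and then that sum is $O^*(\varepsilon^{15/4})$. □

### 4.3. Escape from the uniform state

**Lemma 8.** *Outside an event of probability $e^{-\Omega(l^2)}$, we have $k_1<k_2$.*

**Proof.** Suppose that $k_1=k_2$. Consider the window of generations with $\Gamma/4\le z_k\le\Gamma/2$. By admissibility it has length at least $\varepsilon^{-4}/O^*(1)$, and in it $\beta\ge\varepsilon/O^*(1)$.

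If $\bar\alpha_k\ge\rho_0$ in the window, then (21) gives $\bar\alpha_{k+1}\ge(1+\beta^2\Gamma/4)\bar\alpha_k$. The value $\rho_1$ is then reached within $O^*(\varepsilon^{-2})$ generations. We obtain a contradiction if $\bar\alpha\ge\rho_0$ at some time in the first half of the window.

*Odd $d$.* While $\bar\alpha<\rho_0$, Eq. (21) gives $\alpha_{k+1}\ge\alpha_k+\beta^3Y/2$, because $\beta^2\Gamma\rho_0=O^*(\varepsilon^{13/4})=o(\beta^3Y)$. So $\rho_0$ is reached within $O^*(\varepsilon^{-2})$ generations.

*Even $d$.* Here the sampling noise must break the symmetry between $x^*$ and $-x^*$. Let $v$ be a unit eigenvector for the largest eigenvalue $g_1$ of $G$. Then $g_1\ge\langle u,Gu\rangle\ge g+\frac34\Gamma$. In the window, the rates $\gamma_k=\beta_k^2g_1-\mu$ therefore lie between $\varepsilon^2/O^*(1)$ and $O^*(\varepsilon^2)$.

Take $\lfloor\varepsilon^{-1/2}\rfloor$ consecutive blocks of $\varepsilon^{-3}$ generations at the start of the window. For a block beginning at $j$, let $\Pi_k=\prod_{i=j}^k(1+\gamma_i)$. All sums below run over this block. We have $\sum\Pi_k^{-1}=O^*(\varepsilon^{-2})$ and $\sum\Pi_k^{-2}\ge\varepsilon^{-2}/O^*(1)$. The last $\Pi_k$ exceeds $\varepsilon^{-2}$.

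Suppose that $|\alpha_k|<\rho_0$ throughout the block, including its end point. Lemma 7 gives $\|m_k\|\le\varepsilon$. Since $d\ge4$ and $y=0$, Theorem 1 becomes

$$\langle v,m_{k+1}\rangle=(1+\gamma_k)\langle v,m_k\rangle+\langle v,\xi_k+\chi_k\rangle+O^*(\varepsilon^4). \tag{22}$$

The block weights announced in Section 3.1 are $a_k=\beta_k/\Pi_k$. Their maximum and total variation are $O(\varepsilon)$. Also $\sum a_k=O^*(\varepsilon^{-1})$ and $\sum a_k^2=O^*(1)$. For $|T|=d\pm1$, Eqs. (7), (11), (12) and summation by parts give

$$(1-r_{|T|})\sum a_k\omega_k(T)=\sum a_k\big(\omega_k(T)-\omega_{k+1}(T)\big)+\sum a_k\xi_k(T)+O^*(\varepsilon^2)=O^*(\varepsilon^2).$$

By (15), $\sum\chi_k/\Pi_k=O^*(\varepsilon^2)$. Dividing (22) by $\Pi_k$ and summing, we obtain

$$\langle v,m_j\rangle+\sum\langle v,\xi_k\rangle/\Pi_k=O^*(\varepsilon^2). \tag{23}$$

We show that this cancellation is unlikely to occur in every block. Call $P_k$ *balanced* if $|p_k(S)|\le\sqrt\varepsilon$ for $|S|=1,2$. Under our supposition, all populations in the block are balanced, by (11).

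On a balanced population, $\langle v,x\rangle$ has variance at least $\frac12$. The reduction gives each member of $P_k$ probability at least $1/(8n)$. So, whatever the children are, $\langle v,x\rangle$ has variance at least $\frac1{16}$ for each draw. Hence

$$\operatorname{Var}(\langle v,\xi_k\rangle\mid\mathcal F_k)\ge\frac1{16n}.$$

Let $\xi_k'=\langle v,\xi_k\rangle$ when $P_k$ is balanced. Otherwise let $\xi'_k$ be $\nu$ times an independent random sign. Put $W=\langle v,m_j\rangle+\sum\xi_k'/\Pi_k$.

Given the past at time $j$, the sum in $W$ has mean zero and variance at least $\nu^2\sum\Pi_k^{-2}/32\ge\varepsilon^3/O^*(1)$. By Lemma 2, its fourth moment is at most $O^*(1)$ times its squared variance. Thus $\mathbb EW^4\le O^*(1)(\mathbb EW^2)^2$, conditionally on that past. The Paley–Zygmund inequality,

$$\mathbb P\big(W^2\ge\tfrac12\mathbb EW^2\big)\ge\frac{(\mathbb EW^2)^2}{4\,\mathbb EW^4},$$

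shows that $|W|\ge\varepsilon^{3/2}/O^*(1)$ with conditional probability at least $1/O^*(1)$.

Except with probability $e^{-l^2}$, this happens in at least one block. It is incompatible with (23), so $|\alpha|$ reaches $\rho_0$ in that block. □

### 4.4. Ascent to the optimum

For even $d$, replace $x^*$ by $-x^*$ if $\alpha_{k_1}<0$. This changes neither $F$ nor the conclusions of Lemma 5. After changing signs of coordinates, assume that $x^*=\mathbf 1=(1,\dots,1)$.

Let $\theta_i=\operatorname{artanh}m_i$, and write $\theta=\bar\theta\mathbf 1+\theta^\perp$ with $\theta^\perp\perp\mathbf 1$. Put $\kappa=\eta l^{-1/4}$. For large $\Lambda$, Lemma 5 gives $\|E+Z\|\le\eta\kappa\sigma$. We claim that, from $k_1$ until $\bar\theta$ first exceeds $3d\log l$,

$$\bar\theta\sqrt l\ge\frac{\rho_1}2,\qquad\|\theta^\perp\|\le\frac{\rho_1}{50}+\kappa\bar\theta\sqrt l,\qquad\frac{\bar\theta}2-3\le\theta_i\le2\bar\theta+3\quad(i\le l). \tag{24}$$

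At time $k_1$ we have $m=e+O^*(\varepsilon)$ and $\alpha=\rho_1+O^*(\varepsilon)$. So (24) holds at that time, by Lemma 7.

Suppose that (24) holds with $\bar\theta\le3d\log l$. Then $1-m_i^2\ge1/O^*(1)$, and Theorem 1 gives

$$\theta_{k+1}=\theta+\beta\nabla F(m)+O^*(\varepsilon^2). \tag{25}$$

For $s>0$ and real $s'$,

$$|\tanh(s+s')-\tanh s|\le6|s'|\,\frac{\tanh s}{s}.$$

For $s\le1$ this follows from the Lipschitz bound. For $s\ge1$ the left side is at most $4|s'|/s$: it is at most $2$ when $|s'|\ge s/2$, and at most $4e^{-s}|s'|$ otherwise.

Let $\tau=\tanh\bar\theta$. Since (24) gives $\|\theta^\perp\|\le\bar\theta\sqrt l/12$, we obtain

$$\|m-\tau\mathbf 1\|\le6\tau\|\theta^\perp\|/\bar\theta\le\tau\sqrt l/2. \tag{26}$$

Hence $\langle u,m\rangle\ge\tau\sqrt l/2\ge\max(\|m\|/3,\rho_1/5)$.

Put $V=\beta\sigma'\langle u,m\rangle^{d-1}$, so that $V\ge\varepsilon^{7/4}$. By Lemma 5(i), the increment in (25) is $Vu$ plus a vector of norm at most $C\eta\kappa V+O^*(\varepsilon^2)\le\kappa V/2$. Thus $\bar\theta\sqrt l$ grows by $(1\pm\kappa/2)V$, while $\|\theta^\perp\|$ grows by at most $\kappa V/2$. The first two conditions of (24) are preserved.

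The third condition follows from the first two as long as $\bar\theta\sqrt l\le2$. Since $V=O^*(\varepsilon)$, it remains to consider steps that start with $\bar\theta\sqrt l\ge1$. Then $\|\theta^\perp\|\le2\kappa\bar\theta\sqrt l$, and (26) improves to $\|m-\tau\mathbf 1\|\le12\kappa\tau\sqrt l$. Consequently

$$|\partial_i(E+Z)(m)|\le\tau^{d-1}|\partial_i(E+Z)(\mathbf 1)|+C\eta\kappa^2\sigma(\tau\sqrt l)^{d-1}\le\big(o(1)+C\eta^3\big)\frac{\sigma(\tau\sqrt l)^{d-1}}{\sqrt l}.$$

Each $\theta_i$ therefore grows by $(1\pm\frac15)V/\sqrt l$. This lies between half and twice the growth of $\bar\theta$, and (24) is proved.

Since $V\ge\varepsilon^{7/4}$, the value $3d\log l$ is passed at a time $k_3\le k_1+O^*(\varepsilon^{-7/4})$. The use of Theorem 1 up to that time is legitimate, because admissibility gives

$$k_*-k_2\ge\varepsilon^{-4}/O^*(1). \tag{27}$$

Let $\Delta_k=\sum_i(1-m_{k,i})/2$ be the mean Hamming distance from $P_k$ to $x^*$. By (24),

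$$\Delta_{k_3}\le e^6\,l^{1-3d}\le l^{-2d}.$$

### 4.5. Low temperatures

The last step holds for all $\beta\ge\varepsilon^{5/4}$ and does not use Theorem 1. Let $\psi=1-e^{-\beta_k}$. We show that $\Delta_k\le l^{-2d}$ implies

$$\Delta_{k+1}\le(1-\psi/8)\Delta_k+O^*(\varepsilon^2), \tag{28}$$

except with conditional probability $e^{-\Omega(l^2)}$. By Hoeffding's inequality, the sampling errors below are $O^*(\nu)$ outside an event of this probability.

Crossover preserves the total distance of a pair to $x^*$. So the mean distance in the extended population is $\Delta'=\Delta_k+O^*(\varepsilon^2)$.

Let $\Delta''$ be the part of $\Delta'$ due to copies of $-x^*$. The members of $P_k$ contribute at most $\Delta_k/2$ to it. Before mutation, a child equals $-x^*$ only if neither parent is $x^*$, or if it takes all $l$ bits from the one parent that differs from $x^*$. Hence

$$\Delta''\le\tfrac12\Delta_k+l\big(\Delta_k^2+2^{1-l}\Delta_k\big)+O^*(\varepsilon^2)\le\tfrac34\Delta_k+O^*(\varepsilon^2).$$

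Normalise the Boltzmann weight of $x^*$ to one. By Lemma 5(iv), all weights are at most one, and strings other than $\pm x^*$ have weight at most $1-\psi$. All weights are at least $(1-\psi)^{2l^d}\ge1-2l^d\psi$. At most a fraction $\Delta'$ of the extended population differs from $x^*$. The expected distance of a selected individual is thus at most

$$\frac{\Delta'-\psi(\Delta'-\Delta'')}{1-2l^d\psi\Delta'}\le(1-\psi/8)\Delta_k+O^*(\varepsilon^2).$$

This proves (28).

**Proof of Theorem 4(b).** From $k_3$ on we have $\psi\ge\varepsilon^{5/4}/2$, so (28) keeps $\Delta_k\le l^{-2d}$ up to $k_{\max}$. After $O^*(\varepsilon^{-5/4})$ further generations it gives, and then maintains,

$$\Delta_k=O^*(\varepsilon^{3/4})\le\sqrt\varepsilon.$$

By (27), this happens before $k_*$. The fraction of individuals different from $x^*$ is at most $\Delta_k$. The exceptional events of the run have total probability $O^*(k_{\max})e^{-\Omega(l^2)}\le e^{-l}$. □

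## 5. Conclusions

With the parameters (2) and slow cooling, the GA with Boltzmann reduction optimises the function (1) in polynomial time at the order of signal reached by spectral methods. Each operator has a definite role. Reduction creates correlations between bits. Crossover erases them at rates that depend on their order, which produces the matrix $G$. Mutation cancels the large scalar part of $G$, and cooling isolates its leading direction.

For this family of functions, the result answers the question in [16] about speed and schedule. Among admissible schedules, and for $\lambda=o(l^{-1/2})$, the convergence time is the time needed to cool to $(1+o(1))c_*$.

The exponent $a$ has not been optimised, and the theorem says nothing about populations of practical size. The proof also uses the symmetry of uniform crossover, since with one-point crossover the rates $r_s$ would depend on the positions of the bits. Theorem 1 holds for every form of degree $d$ with $\sum|J_S|\le l^d$, so it may serve for other problems, such as sparse systems of parity equations.

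## Appendix

**Proof of Lemma 5.** The bound on $\sum|J_S|$ follows from $\lambda\le1$ and Chebyshev's inequality.

(i) The form $E$ is $-\lambda/d!$ times the part of the expansion of $\langle x^*,m\rangle^d$ in which some index is repeated. There are $O(l^{d-1})$ such index tuples. The Frobenius bound gives $\|E\|\le C\sigma/\sqrt l$, and symmetry gives $\partial_iE(x^*)=O(\lambda l^{d-2})$.

At fixed unit vectors, the multilinear form of $Z$ is Gaussian with variance at most one. Its supremum is at most twice its maximum over a $1/(2d)$-net of the sphere in each argument. Such a net has at most $(6d)^l$ points, so $\|Z\|\le C\sqrt l$ with probability $1-o(1)$. With probability $1-o(1)$ we also have

$$\max_i|\partial_iZ(x^*)|\le l^{(d-1)/2}\log l=o(\lambda l^{d-1}).$$

(ii) Write $M=M_0+M_1$ for the noise and signal parts. The linear map $MM^\top\mapsto G$ of (3) is bounded in operator norm by a constant, and sends $I$ to $(t_{d-1}-t_d)I$.

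We use the following inequality [14]. If $Q$ is positive semidefinite and $\mathbf z$ is a standard Gaussian vector, then

$$\mathbb P\big(|\mathbf z^\top Q\mathbf z-\operatorname{tr}Q|>2\sqrt{s\operatorname{tr}Q^2}+2s\|Q\|\big)\le2e^{-s}.$$

For a unit vector $v$, the quantity $\|M_0^\top v\|^2$ is such a form in the $Z_S$. Its trace is $\binom{l-1}{d-1}$, and $\|Q\|\le d$ by Cauchy–Schwarz. Take $s=3l$ and a $\frac14$-net of $9^l$ points. With probability $1-o(1)$ we get

$$\Big\|M_0M_0^\top-\tbinom{l-1}{d-1}I\Big\|\le Cl^{d/2},$$

which proves the first bound.

Direct computation gives

$$M_1M_1^\top=\lambda^2\tbinom{l-2}{d-1}x^*x^{*\top}+\lambda^2\tbinom{l-2}{d-2}I,\qquad M_1M_0^\top=\lambda\big(x^*\nabla Z(x^*)^\top-\nabla^2Z(x^*)\big).$$

The diagonal of the first matrix is $O(\sigma^2/l)$. The second matrix has norm at most $C\sigma\sqrt l$, by (i). Since $\sigma\ge l^{3/4}$, the second bound follows with

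$$\Gamma=(1+t_{d-1}+t_d)\,\lambda^2l\binom{l-2}{d-1}.$$

(iii) In a triple with $S\oplus T\oplus U=\{i\}$, the three sets are distinct and any two determine the third. Every element of their union other than $i$ is covered exactly twice. So there are at most $(3d-1)/2$ such elements, and for odd $d$ this value is attained. The number of triples is therefore of order $l^{(3d-1)/2}$.

Write $y=y_0+y^{(1)}+y^{(2)}+y^{(3)}$ according to the power of $\lambda$. The coefficients in (4) are positive, and $(x^*)^S(x^*)^T(x^*)^U=x_i^*$. By symmetry, $y^{(3)}=Yu$ with $Y\asymp\lambda^3l^{3d/2}=\sigma^3$.

Orthogonality of distinct multilinear monomials in the $Z_S$ gives

$$\mathbb E\|y_0\|^2\le Cl^{(3d+1)/2},\qquad\mathbb E\|y^{(1)}\|^2\le C\lambda^2l^{(3d+1)/2}=o(\sigma^6).$$

The coefficient of $Z_S$ in $y_i^{(2)}$ is $O(\lambda^2l^{(d+1)/2})$ if $i\in S$, and $O(\lambda^2l^{(d-1)/2})$ otherwise. Hence $\mathbb E\|y^{(2)}\|^2\le C\sigma^4l=o(\sigma^6)$. Markov's inequality proves (iii), with failure probability at most $\delta/4+o(1)$.

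(iv) Let $x$ be at distance $j\ge1$ from $x^*$. For even $d$ we may assume $j\le l/2$, because $F(-x)=F(x)$.

Let $N$ be the number of $d$-sets with $x^S\ne(x^*)^S$. It is at least $j\binom{l-j}{d-1}$, and for odd $d$ it is also at least $\binom jd$. In all cases $N\ge jl^{d-1}/C$.

The difference $F(x^*)-F(x)$ is Gaussian with mean $2\lambda N$ and variance $4N$. It is at least $\lambda N\ge1$, except with probability $e^{-\lambda^2N/8}\le e^{-j\sqrt l/C}$. There are at most $l^j$ strings at distance $j$, and a union bound completes the proof. □
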